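\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\race}{C_{\mathrm{race}}}

\title{The Exact Cost of Speculative and Mentored Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speculative decoding samples from a target language model by checking drafts from a cheaper one. Mentored decoding also lets the output drift from the target. We determine the least expected number of target calls needed to produce a whole response, over all algorithms that check one sampled draft per call. The answer is a closed formula, valid for every drafter, output distribution and draft length. A simple new algorithm, \textit{pooled verification}, attains it on every instance. At every finite draft length, including one, it strictly improves on block verification, which is optimal among verifiers that restart at each call. The formula makes the speed-divergence frontier of mentored decoding an explicit convex program. With $K$ drafts per call, we give an algorithm that is optimal up to a universal factor on every instance. We also find the sharp rate: for long drafts and small per-token log-likelihood ratios, one call pays for $1+\frac12+\dots+\frac1K$ nats of divergence between output and drafter. For context-free models this yields the optimal speed at each Kullback-Leibler budget, and the optimal output is the boosted ensemble of drafter and target.
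\end{abstract}

\section{Introduction}\label{sec-int}

In \textit{speculative decoding} (SD), a drafter $P$ proposes $L$ tokens and a target $Q$ scores them in one call. A verifier then keeps some of them and adds a token, in such a way that the output has law $Q$ \citep{leviathan,chen}. \textit{Mentored decoding} (MD) accepts any output law $\Pi$ close enough to $Q$ \citep{tranthien}. \citet{tn} solve MD at a single position for all $f$-divergences, and relate the solution to a boosted ensemble of the two models.

The cost that matters, however, is the number of target calls spent on a whole response. \citet{yin} asked for the fundamental limit on this number, and for its best trade-off with output quality. The known answers hold within restricted classes of algorithms. Standard SD is optimal among token-by-token verifiers \citep{yin}. Block verification is optimal among verifiers that restore the target law at the end of every call \citep{sunblock,thomas}. Neither restriction is needed for the response to have the right law.

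\medskip
\noindent\textbf{This paper} removes these restrictions. An algorithm may remember everything, backtrack, use unlimited computation, and even know the target in advance, provided that the target scores each prefix of its output.

\medskip
\noindent\textbf{On a single draft per call}, we find the exact optimum. Let $Z_t$ be the ratio $\Pi/P$ on the first $t$ tokens of a response $Y$ drawn from the drafter. The least expected number of calls that produces the law $\Pi$ is
\begin{equation}\label{eq-intro}
\E_{Y\sim P}\ \max\Big\{\sum_{t\in S} Z_t \;:\; S\subseteq\{0,\dots,|Y|-1\},\ \text{distinct elements of $S$ differ by more than } L\Big\}.
\end{equation}
Pooled verification attains this value using only the probabilities revealed by its own calls (Theorem \ref{thm-main}). It accepts tokens that SD would reject, and cancels the bias through the extra token drawn in other runs that reach the same text. As the drafter approaches the target, its excess over the ideal $1/(L+1)$ calls per token is quadratic in their distance. For block verification the excess is linear (Theorem \ref{thm-gap}).

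\medskip
\noindent\textbf{On several drafts per call}, we determine the optimum up to a universal factor for all models with full support, all $L$ and all numbers $K$ of drafts. We also identify the sharp leading constant, the harmonic number $H_K$ (Theorem \ref{thm-multi}). One efficient algorithm achieves both.

\medskip
\noindent\textbf{On mentoring and boosting}, formula \eqref{eq-intro} is convex in $\Pi$, so the frontier of MD over whole responses is a convex program. Its smallest case is the problem of \citet{tn}. For long responses from context-free models, the boosted ensemble is asymptotically the fastest output allowed by a Kullback-Leibler budget (Corollary \ref{cor-rate}).

\medskip
\noindent\textbf{Organization.} Section \ref{sec-rel} reviews earlier work. Section \ref{sec-one} solves the single-draft problem, and Section \ref{sec-multi} treats several drafts and boosting. Section \ref{sec-algo} covers implementation, Section \ref{sec-disc} discusses scope, and Section \ref{sec-conc} concludes. Proofs omitted from the text are in the Appendix.

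\section{Related Work}\label{sec-rel}

For \textbf{a single draft}, SD maximizes the probability of accepting one token \citep{spectr}. \citet{huhuang} and \citet{sunblock} improved on SD by verifying the draft jointly. \citet{sunblock} proved that their block verification is optimal, over any number of calls, among the verifiers that we call memoryless. \citet{thomas} showed by linear programming that full knowledge of both models does not help within that class. \citet{sunblock} also gave a verifier with memory, greedy block verification, which gains in the first call but was slower overall in their experiments. Pooled verification borrows two devices from block verification: flipping a coin at each draft prefix and cutting at the last success, and resampling from a weighted residual. The weights, which pool all possible starting points of a call, are new, as is the matching lower bound.

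For \textbf{several drafts}, the problem at one position is one of optimal transport \citep{spectr,khisti,hu}, and \citet{spectr} give a $(1-1/e)$-approximation. \citet{thomas} describe the best memoryless verifier for longer drafts by an intractable program and propose a greedy heuristic. \citet{lin} use drafts that are conditionally independent given the output. Their acceptance formula resembles our \eqref{eq-race-acc}, but their method changes the target of later calls and its guarantee concerns one call. For large budgets, \citet{pankratov} bound deterministic draft trees through entropy, and \citet{kobus} connect SD to channel simulation. \citet{pan} shows that trees of the drafter's likeliest prefixes, and sampled lists verified token by token, accept about $\log(\text{budget})$ divided by the \textit{cross-entropy}. An appendix there obtains a better coefficient from a construction that needs an exact target block in advance and so is not a decoder. We give a decoder that replaces the cross-entropy by the smaller Kullback-Leibler divergence, and a converse against all decoders with sampled drafts.

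For \textbf{lossy decoding}, the formal results we know optimize one position at a time \citep{tranthien,yin,cactus,tn}. The curve in Corollary \ref{cor-rate} is the error-exponent curve of \citet{hoeffding}; its role in decoding appears to be new. The random level used in Section \ref{sec-multi} was suggested by the decomposition of a drifting Brownian path at its maximum \citep{williams}.

\section{Decoding a whole response}\label{sec-one}

Fix a prompt and a vocabulary $[n]$ with $n\ge2$. Write $u\preceq v$ if the string $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Let $\T$ be a finite, nonempty, prefix-closed set of \textit{unfinished} strings, such as those of length less than $N$ with no end token. The set $\Y$ of \textit{responses} consists of the strings $vx\notin\T$ with $v\in\T$ and $x\in[n]$.

A \textit{model} $\Pi$ has a next-token distribution $\pi(\cdot|v)$ for each $v\in\T$. For $u\preceq v$, let $\Pi(v|u)$ be the product of these probabilities from $u$ to $v$, and put $\Pi(v)=\Pi(v|\emptyset)$. This defines a law on $\Y$, and every law on $\Y$ arises in this way. The drafter is $P$ and the target is $Q$, with rows $p$ and $q$. A model is \textit{positive} if all its rows have full support. The \textit{context-free case} is that of $\Y=[n]^N$ and rows that do not depend on $v$. Logarithms are natural and $[z]_+=\max\{z,0\}$.

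\subsection{One problem, all decoders}

\begin{definition}\label{def-decoder}
Fix $K,L\ge1$. A \textit{call} at $u\in\T$ draws $K$ independent \textit{drafts} with fresh randomness. Each draft continues $u$ according to $P$ until it has added $L$ tokens or reached $\Y$. It \textit{visits} every prefix from $u$ to its end, both included. The call \textit{scores} each visited $v\in\T$, that is, it reveals $q(\cdot|v)$.

A \textit{decoder} is any randomized procedure that makes calls at adaptively chosen strings and almost surely outputs some $Y\in\Y$. Its \textit{cost} is its expected number of calls. It is \textit{verified} if, almost surely, every $v\prec Y$ has been scored. We write $C^*_{K,L}(\Pi)$ for the infimum of the costs of verified decoders with output law $\Pi$.
\end{definition}

The decoders in this infimum may be designed for the instance. For an algorithm that has to learn the target from its calls, being lossless already forces being verified.

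\begin{lemma}
Suppose a decoder sees the target only through calls, and has output law $Q$ for every target $Q$. Then it is verified.
\end{lemma}
\begin{proof}
Suppose that with positive probability it outputs $y$ without scoring $v$, where $vx\preceq y$. Change the row $q(\cdot|v)$ so that $q(x|v)=0$. These runs are unaffected, yet $y$ now has target probability zero.
\end{proof}

Our algorithms only use $\pi(\cdot|v)$ at strings $v$ whose prefixes have all been scored. They can therefore be run for any \textit{local} model, meaning one whose row at $v$ is computed from the rows of $P$ and $Q$ along $v$. The target itself, the clamped distributions of \citet{tn} and token-wise ensembles are all local.

A decoder is \textit{memoryless} if it works as follows. Each call is made at the current text $u$. It appends a nonempty block, made of a prefix of one of its drafts and at most one more token. Given the past, completing the new text according to $\Pi$ yields the law $\Pi(\cdot|u)$. This is the class in which block verification is optimal when $K=1$.

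\subsection{Warmup: the special case of one draft token}\label{subsec-warm}

Take the two-token example of \citet{sunblock}:
\begin{equation}\label{eq-toy}
p(\mathsf A)=\tfrac23,\quad p(\mathsf B)=\tfrac13,\qquad q(\mathsf A)=\tfrac13,\quad q(\mathsf B)=\tfrac23 .
\end{equation}
Let $K=L=1$ and $N=3$. Block verification coincides with SD here. It needs a third call after two rejections, which happens with probability $1/9$.

Two calls always suffice. Treat the first draft token as SD does. There are three equally likely cases.
\begin{itemize}
\item $\mathsf A$ is accepted. Draw the extra token from $q$.
\item $\mathsf B$ is accepted. Let the extra token be $\mathsf B$.
\item $\mathsf A$ is rejected and replaced by $\mathsf B$. In the second call, accept the draft token whatever it is.
\end{itemize}
In all cases the second call scores the first two tokens, and we draw the third from $q$. The last two rules are both biased. But given that the first token is $\mathsf B$, the second is $\mathsf A$ with probability $\frac12\cdot0+\frac12\cdot\frac23=\frac13$. So the output has law $Q$.

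Thus the next token only has to be correct on average over the ways of reaching the current text. The general algorithm makes the best possible use of this freedom.

\subsection{A single draft: general solution}

Let $K=1$. The \textit{window} $\Win(v)=\{u\preceq v:|v|-|u|\le L\}$ contains the strings from which a draft can visit $v$. For $v\in\T\cup\Y$, define by increasing length
\begin{equation}\label{eq-a}
c(v)=\sum_{u\in\Win(v)\setminus\{v\}}a(u)P(v|u),\qquad a(v)=[\Pi(v)-c(v)]_+,\qquad s(v)=[c(v)-\Pi(v)]_+ .
\end{equation}
In particular $a(\emptyset)=1$. If calls start at each $u$ with probability $a(u)$, then $c(v)$ is the supply of earlier drafts that reach $v$. Compared with the demand $\Pi(v)$, it leaves a shortfall $a(v)$ or a surplus $s(v)$. Put
\[
d(v)=\begin{cases}\sum_x a(vx)&\text{if } v\in\T,\\ \Pi(v)&\text{if } v\in\Y,\end{cases}
\qquad\quad
h(v)=\begin{cases}d(v)/(d(v)+s(v))&\text{if } s(v)>0,\\ 1&\text{if } s(v)=0.\end{cases}
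\]

\begin{definition}[Pooled verification]
Start from $u=\emptyset$ and repeat the following \textit{round} while $u\in\T$.
\begin{enumerate}
\item Make a call at $u$.
\item At each visited string $v$, flip an independent coin with success probability $h(v)$. \textit{Cut} the draft at the last success, and call this string $v$.
\item If $v\in\Y$, set $u\leftarrow v$. Otherwise draw $x$ with probability $a(vx)/d(v)$ and set $u\leftarrow vx$.
\end{enumerate}
\end{definition}

Rounds start only where $a(u)>0$. There $s(u)=0$, so the coin at $u$ succeeds and the cut exists. The proof below shows that a cut with $d(v)=0$ has probability zero.

Call a set $S$ of proper prefixes of $y$ \textit{separated} if any two of its elements differ in length by more than $L$.

\begin{theorem}\label{thm-main}
For all models $P,\Pi$ and all $L\ge1$,
\begin{equation}\label{eq-main}
C^*_{1,L}(\Pi)\;=\;\sum_{v\in\T}a(v)\;=\;\sum_{y\in\Y}\ \max_{S\text{ separated}}\ \sum_{v\in S}\Pi(v)P(y|v).
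\end{equation}
Pooled verification is verified, has output law $\Pi$, and has exactly this cost.
\end{theorem}

No positivity is assumed. When $P$ is positive, \eqref{eq-main} is \eqref{eq-intro}.

\begin{proof}
\textit{Step 1: every decoder gives a cover.} Take a verified decoder with output law $\Pi$ and finite cost. Let $b(u)$ be its expected number of calls at $u$. Given the past, a call at $u$ scores $v\in\T$ with probability $P(v|u)$ if $u\in\Win(v)$, and never otherwise. Moreover $v$ is scored whenever $v\prec Y$. Hence
\begin{equation}\label{eq-cover}
\sum_{u\in\Win(v)}b(u)P(v|u)\ \ge\ \Pi(v)\qquad\text{for all } v\in\T .
\end{equation}

\textit{Step 2: the cheapest cover is $a$.} Fix $y\in\Y$, with prefixes $v_t$ of length $t$. For $0\le t<|y|$ put
\[
z_t=\Pi(v_t)P(y|v_t),\qquad \beta_t=b(v_t)P(y|v_t),
\]
and let $\beta_t=0$ for $t<0$. Multiplying \eqref{eq-cover} at $v_t$ by $P(y|v_t)$ gives $\beta_{t-L}+\dots+\beta_t\ge z_t$. The windows of a separated set are disjoint, so
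\begin{equation}\label{eq-path}
\sum_t\beta_t\ \ge\ \max_{S\text{ separated}}\sum_{v_t\in S}z_t .
\end{equation}
Sum over $y$. Since $\sum_{y\succeq u}P(y|u)=1$, the left side becomes the cost $\sum_u b(u)$. So the cost is at least the last expression in \eqref{eq-main}.

Now take $b=a$. Then \eqref{eq-a} gives $\beta_t=[z_t-\beta_{t-L}-\dots-\beta_{t-1}]_+$. The partial sums $V_t=\sum_{j\le t}\beta_j$ therefore satisfy
\[
V_t=\max\{V_{t-1},\,V_{t-L-1}+z_t\}.
\]
This is also the recursion for the heaviest separated subset of $\{v_0,\dots,v_t\}$. So \eqref{eq-path} is an equality for $a$, which proves the second equality in \eqref{eq-main}.

\textit{Step 3: pooled verification realizes $a$.} If the drawn token completes a response $y$, imagine one more round at $y$, free of charge. Its draft visits only $y$, and it is cut there because $a(y)>0$.

Let $\mu$ be the finite measure on rounds obtained by summing, over $u\in\T\cup\Y$, the law of a round started at $u$ with weight $a(u)$. By \eqref{eq-a},
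\[
\mu(\text{the draft visits } v)=a(v)+c(v)=\Pi(v)+s(v).
\]
We show, by induction from the responses down to the empty string, that
\begin{equation}\label{eq-flow}
\mu(\text{cut}=v)=d(v),\qquad \mu(\text{cut}\succeq v)=\Pi(v).
\end{equation}
First, $\mu(\text{cut}\succ v \text{ and start}\preceq v)=\Pi(v)-d(v)$, where throughout this argument the events ``$\text{cut}\succeq v$'' are restricted to rounds whose draft visits $v$. Indeed, for $v\in\Y$ both sides vanish. For $v\in\T$, the rounds that visit $vx$ and are cut at or after $vx$ have mass $\Pi(vx)$ by induction. They include all rounds started at $vx$, of mass $a(vx)$, and the others visit $v$. Summing $\Pi(vx)-a(vx)$ over $x$ gives $\Pi(v)-d(v)$.

The rounds that visit $v$ and have no success after $v$ therefore have mass
\[
\big(\Pi(v)+s(v)\big)-\big(\Pi(v)-d(v)\big)=s(v)+d(v).
\]
The coin at $v$ is independent of the later draft tokens and coins, and its bias does not depend on where the round started. So $\mu(\text{cut}=v)=h(v)(s(v)+d(v))=d(v)$. Adding the mass $\Pi(v)-d(v)$ of later cuts completes the proof of \eqref{eq-flow}.

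Let $\kappa(u,u')$ be the probability that a round at $u$ is followed by a round at $u'$. It vanishes unless $u\prec u'$. By \eqref{eq-flow} and the rule for drawing $x$,
\[
\sum_u a(u)\kappa(u,vx)=a(vx),\qquad a(\emptyset)=1 .
\]
The probabilities that the algorithm starts a round at each string satisfy the same triangular system. So they equal $a$, and the cost is $\sum_{v\in\T}a(v)$. The output is $y$ exactly when a round is cut at $y$, which has probability $d(y)=\Pi(y)$. Finally, each token is appended to a string scored in the same round, so the decoder is verified.
\end{proof}

\paragraph{Unlimited drafts.} Suppose the models are positive and no response is longer than $L$. Separated sets then have at most one element, and the optimal cost is $\E_P\max_{t<|Y|}Z_t$. In this case $w=\Pi/(a+c)$ equals $1$ where a round starts, and obeys $w(vx)=\min\{1,w(v)\pi(x|v)/p(x|v)\}$. These are the weights of block verification, and the two algorithms coincide. So block verification is optimal among all decoders when drafts are unlimited.

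\paragraph{The frontier of mentored decoding.} Let $Q$ be positive, let $f$ be convex with $f(1)=0$, and write $D_f(\Pi\|Q)=\sum_yQ(y)f(\Pi(y)/Q(y))$.

\begin{corollary}\label{cor-md}
For $K=1$, the optimal cost of verified decoding under the constraint $D_f(\Pi\|Q)\le D$ is the value of the convex program
\[
\inf_{\Pi:\ D_f(\Pi\|Q)\le D}\ \ \sum_{y\in\Y}\ \max_{S\text{ separated}}\ \sum_{v\in S}\Pi(v)P(y|v).
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm-main} to each feasible law. The objective is a sum of maxima of linear functions of that law, and $D_f(\cdot\|Q)$ is convex.
\end{proof}

For responses of two tokens, the objective is $1+\TV(\pi\|p)$, where $\pi,p$ are the first rows and $\TV$ is total variation. The second rows can be taken equal to the target's at no cost. What remains is the problem ($f$-MD-1) of \citet{tn}.

\subsection{What memory gains}

For $m\ge2$, define the local and the accumulated disagreement
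\[
\delta_m(v)=1-\sum_x\pi(x|v)^{1-1/m}p(x|v)^{1/m},\qquad \Dis_m(\Pi)=\E_{Y\sim\Pi}\sum_{v\prec Y}\delta_m(v).
\]
Thus $\delta_2$ is the squared Hellinger distance.

\begin{theorem}\label{thm-gap}
Let $K=1$ and let $P,\Pi$ be positive.
\begin{enumerate}
\item[(I)] We have $\displaystyle C^*_{1,L}(\Pi)\le\frac{\E_\Pi|Y|}{L+1}+2+32(2L+3)^2\,\Dis_2(\Pi)$.
\item[(II)] In the context-free case, every memoryless decoder with output law $\Pi$ has cost at least $N/(L+1-L\,\TV(\pi\|p))$.
\item[(III)] For \eqref{eq-toy} with $\Pi=Q$ and $L=1$, pooled verification produces $16/9$ tokens per call as $N\to\infty$. Memoryless decoders produce at most $15/9$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-gap}. Fix $L$ and $p$, and let $\pi$ tend to $p$ along a line. Then $\delta_2=O(\TV^2)$. On long responses the number of calls per token is $\frac1{L+1}+O(\TV^2)$ for pooled verification, and $\frac1{L+1}+\Omega(\TV)$ for block verification. So block verification is suboptimal at every finite draft length, and the share of its excess calls that pooling removes tends to one.

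\section{Several drafts meet boosting}\label{sec-multi}

In this section $P$ and $Q$ are positive, and so is any model $\Pi$ on which our algorithm is run. Let $H_K=1+\frac12+\dots+\frac1K$.

\subsection{The racing scheme for general $K$}

For a call at $u$ and $v\succeq u$, put
\[
Z(v)=\frac{\Pi(v|u)}{P(v|u)},\qquad M(v)=\max_{u\preceq v'\preceq v}Z(v'),\qquad w(v)=\frac{Z(v)}{M(v)} .
\]
For $v\in\T$, let $r(v,x)=[w(v)\pi(x|v)-p(x|v)]_+$ and $r(v)=\sum_xr(v,x)$. The first step below is block verification. The second gives each result a ticket, by which the drafts can be compared without bias.

\begin{definition}[Raced verification]
Make a call at the current text $u$, and apply steps 1 and 2 to each draft independently.
\begin{enumerate}
\item Flip a coin at each visited $v$. Its success probability is $w(v)$ at the end of the draft. Elsewhere it is $r(v)/(r(v)+1-w(v))$, read as $1$ if $w(v)=1$. Let $v$ be the last success.
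\item If $v$ is the end of the draft, the result is $v$, marked \textit{full}, with a ticket uniform on $(0,1/M(v)]$. Otherwise draw $x$ with probability $r(v,x)/r(v)$. The result is then $vx$, marked \textit{corrected}, with a ticket uniform on $(1/M(vx),1/M(v)]$.
\item Replace $u$ by the result with the smallest ticket. If it is full and unfinished, append one token drawn from $\pi(\cdot|u)$.
\end{enumerate}
Starting from $u=\emptyset$, repeat until $u\in\Y$. Write $\race(\Pi)$ for the cost.
\end{definition}

\subsection{The cost with $K$ drafts: main theorem}

\begin{theorem}\label{thm-multi}
Raced verification is verified and memoryless, and has output law $\Pi$. Let $B=\E_\Pi\lceil|Y|/(L+1)\rceil$.
\begin{enumerate}
\item[(I)] With $m=1+H_K$,
\[
\max\{B,\tfrac12\Dis_m(\Pi)\}\ \le\ C^*_{K,L}(\Pi)\ \le\ \race(\Pi)\ \le\ 9B+18\,\Dis_m(\Pi).
\]
\item[(II)] With $\varepsilon=\max_{v,x}\log\frac{\pi(x|v)}{p(x|v)}$ and any $\eta\in(0,1)$,
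\[
\frac{\KL(\Pi\|P)}{H_K+\varepsilon}\ \le\ C^*_{K,L}(\Pi)\ \le\ \race(\Pi)\ \le\ \frac{\KL(\Pi\|P)+B\log(3K/\eta^2)}{H_K-\eta}.
\]
\item[(III)] In a call at any $u$, its expected number of appended tokens is at least $1-1/e$ times that of any memoryless decoder.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-multi}. By (I), raced verification is within a factor $45$ of every verified decoder on every instance. The two sides of (II) have ratio tending to one, for a suitable $\eta$, whenever $\varepsilon/H_K\to0$ and $BH_K/\KL(\Pi\|P)\to0$. In that regime a call pays for $H_K$ nats and no decoder does better. Neither statement assumes any independence or stationarity of the text.

\subsection{Mentored decoding and boosting}

For $\lambda\in[0,1]$, the \textit{boosted ensemble} $\Pi_\lambda$ is the local model with rows
\[
\pi_\lambda(x|v)=p(x|v)^{1-\lambda}q(x|v)^\lambda/\zeta_\lambda(v),
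\]
where $\zeta_\lambda(v)\le1$ normalizes. The boosting scheme of \citet{tn} combines two models in this form. Let $\varepsilon_\lambda=\max_{v,x}\log(\pi_\lambda(x|v)/p(x|v))$ and $J_\lambda(y)=-\sum_{v\prec y}\log\zeta_\lambda(v)$. Then
\begin{equation}\label{eq-J}
J_\lambda(y)=(1-\lambda)\log\frac{\Pi_\lambda(y)}{P(y)}+\lambda\log\frac{\Pi_\lambda(y)}{Q(y)} .
\end{equation}
So $J_\lambda$ is the amount by which the ensemble improves on the weighted average log-loss of its members, a classical measure of diversity \citep{heskes}. Every decoder must pay for this same quantity, in calls or in drift.

\begin{theorem}\label{thm-boost}
Let $\lambda,\eta\in(0,1)$. Every verified decoder, with any output law $\Pi$ and cost $C$, satisfies
\begin{equation}\label{eq-boost-lower}
(1-\lambda)(H_K+\varepsilon_\lambda)\,C+\lambda\,\KL(\Pi\|Q)\ \ge\ \E_\Pi J_\lambda+\lambda\,\KL(\Pi\|\Pi_\lambda).
\end{equation}
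Raced verification of the ensemble nearly attains equality: with $B$ computed under $\Pi_\lambda$,
\begin{equation}\label{eq-boost-upper}
(1-\lambda)(H_K-\eta)\,\race(\Pi_\lambda)+\lambda\,\KL(\Pi_\lambda\|Q)\ \le\ \E_{\Pi_\lambda}J_\lambda+B\log(3K/\eta^2).
\end{equation}
\end{theorem}

When $P$ and $Q$ are context-free, $J_\lambda$ is constant and we obtain the trade-off itself.

\begin{corollary}\label{cor-rate}
Let $P,Q$ be context-free and $0\le D<\KL(p\|q)$. Choose $\lambda\in(0,1]$ with $\KL(\pi_\lambda\|q)=D$, and put $R(D)=\KL(\pi_\lambda\|p)$. Every verified decoder with cost $C$ and output law satisfying $\KL(\Pi\|Q)\le ND$ has
\[
\frac NC\le\frac{H_K+\varepsilon_\lambda}{R(D)},\qquad\text{whereas}\qquad \liminf_{L\to\infty}\ \liminf_{N\to\infty}\frac N{\race(\Pi_\lambda)}\ge\frac{H_K}{R(D)} .
\]
With $L=\lceil\log^2K\rceil$ and $K\to\infty$, the optimal number of tokens per call on long responses is $(1+o(1))\log K/R(D)$. Every row $\pi\ne\pi_\lambda$ with $\KL(\pi\|q)\le D$ has $\KL(\pi\|p)>R(D)$.
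\end{corollary}

Both results are proved in Appendix \ref{app-boost}. By the last statement and Theorem \ref{thm-multi}(II), any other positive context-free output within the budget is strictly slower for large $K$, however it is verified. This applies to the clamp that is optimal at one position, whenever it differs from $\pi_\lambda$.

\section{Algorithms and related properties}\label{sec-algo}

\paragraph{Pooled verification keeps $L$ numbers.} Let $\Pi(v)>0$. For $0\le j<L$, let $u_j$ be $v$ without its last $j$ tokens, and put
\[
\theta_j(v)=a(u_j)P(v|u_j)/\Pi(v),\qquad \gamma(v)=\sum_{j<L}\theta_j(v),
\]
with $\theta_j(v)=0$ if $j>|v|$. The initial state is $(1,0,\dots,0)$. Writing $\rho=p(x|v)/\pi(x|v)$, recursion \eqref{eq-a} becomes
\begin{equation}\label{eq-theta}
\theta_0(vx)=[1-\gamma(v)\rho]_+,\qquad \theta_{j+1}(vx)=\theta_j(v)\rho,\qquad \frac{s(vx)}{\Pi(vx)}=[\gamma(v)\rho-1]_+ .
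\end{equation}
After a cut at $v$, the extra token is drawn in proportion to $[\pi(x|v)-\gamma(v)p(x|v)]_+$, and these weights sum to $d(v)/\Pi(v)$. This gives $h(v)$ in $O(n+L)$ operations per draft token. If a draft reaches a string with $\Pi(v)=0$, all its coins from there on fail. Unlike block verification, the algorithm also needs the drafter's row at the end of the draft.

\paragraph{Raced verification parallelizes.} It runs $K$ independent copies of block verification and compares $K$ scalars, for $O(KLn)$ operations per call.

\paragraph{The optimum can be measured.} Theorem \ref{thm-main} gives $C^*_{1,L}(\Pi)=\E_{Y\sim\Pi}\sum_{v\prec Y}\theta_0(v)$. Running \eqref{eq-theta} along sampled responses is thus an unbiased estimator of the best cost that a given drafter allows. It needs only the two models' probabilities of the sampled tokens.

\section{Discussion}\label{sec-disc}

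\paragraph{What the model covers.} Drafts are sampled from rows that depend only on the text. This covers separate draft models and one-token prediction heads. It does not cover drafters whose rows also depend on where the call started, such as EAGLE \citep{eagle} with $L\ge2$, or trees of the likeliest prefixes. We count target calls and make no claim about wall-clock time. The size of the gain on real models remains to be measured.

\paragraph{What is exact.} Theorem \ref{thm-main} and Corollary \ref{cor-md} are exact on every instance. A minimizer in Corollary \ref{cor-md} need not be local, so that program bounds all verified decoders but may take advance knowledge of $Q$ to attain. For $K\ge2$, our results hold up to a constant factor or asymptotically. For dependent text, $\E_\Pi J_\lambda$ in \eqref{eq-boost-lower} varies with $\Pi$, because a decoder can steer towards contexts where the two models agree. This is why Corollary \ref{cor-rate} is stated for context-free models.

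\section{Conclusion}\label{sec-conc}

With one draft per call, the least number of target calls is the value of a covering problem, and an online algorithm attains it for every local output law. With $K$ drafts, a call pays for $H_K$ nats of divergence from the drafter, and for context-free models the boosted ensemble makes the asymptotically best use of a drift budget. Two questions remain open: the exact optimum for $K\ge2$, and the optimum for drafters whose rows depend on the start of the call.

\newpage
\appendix
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thetheorem}{\Alph{theorem}}
\begin{center}\LARGE Appendix\end{center}

\section{Proofs}

Several proofs \textit{sum over calls}. This means taking an inequality that holds for the $i$-th call conditionally on the past, multiplying it by the indicator that this call is made, and summing the expectations over $i$. A constant term then gets multiplied by the cost.

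\subsection{Proof of Theorem \ref{thm-gap}}\label{app-gap}

We first bound one call of a memoryless decoder. For $K=1$ this bound is due to \citet{sunblock}; see also \citet{thomas}. We use $Z$ and $M$ as defined in Section \ref{sec-multi}.

\begin{lemma}\label{lem-memoryless}
Let $P,\Pi$ be positive. Suppose a memoryless decoder makes a call at $u$, and let $u^+$ be the text after it. For $v\in\T$ with $v\succeq u$,
\[
\Pr[v\prec u^+]\le\Pi(v|u)\min\{1,K/M(v)\}.
\]
\end{lemma}
\begin{proof}
Complete $u^+$ according to $\Pi$, obtaining $\tilde Y\sim\Pi(\cdot|u)$. This gives the bound $\Pi(v|u)$. Now fix $u\preceq v'\preceq v$. We have
\begin{align*}
\Pr[v\preceq\tilde Y]&=\Pr[v'\preceq\tilde Y]\,\Pi(v|v'),\\
\Pr[u^+\preceq v',\ v\preceq\tilde Y]&=\Pr[u^+\preceq v',\ v'\preceq\tilde Y]\,\Pi(v|v').
\end{align*}
Subtracting gives $\Pr[v'\prec u^+,\ v\preceq\tilde Y]=\Pr[v'\prec u^+]\,\Pi(v|v')$. The left side is at least $\Pr[v\prec u^+]$. The event $v'\prec u^+$ requires a draft to visit $v'$, so the right side is at most $KP(v'|u)\Pi(v|v')=K\Pi(v|u)/Z(v')$. Choose $v'$ to maximize $Z(v')$.
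\end{proof}

The expected number of appended tokens is the sum of $\Pr[v\prec u^+]$ over the $v\in\T$ with $u\in\Win(v)$.

\paragraph{Part (I).} Let $W=L+1$ and $Y\sim P$, and let $Z_t$ be the ratio $\Pi/P$ on the first $t\le|Y|$ tokens. This is a positive martingale. We construct numbers $\alpha_t\ge0$, zero for $t<0$, with $\alpha_{t-L}+\dots+\alpha_t\ge Z_t$ for $0\le t<|Y|$. Since separated sets have disjoint windows, \eqref{eq-intro} then gives $C^*_{1,L}(\Pi)\le\E\sum_t\alpha_t$.

Divide time into epochs, the first starting at $0$. In an epoch starting at $\sigma<|Y|$, put $z=Z_\sigma$ and define
\[
b_t=z/W\quad(\sigma-L\le t\le\sigma),\qquad b_t=b_{t-W}+Z_t-Z_{t-1}\quad(t>\sigma).
\]
Then $b_{t-L}+\dots+b_t=Z_t$ for $t\ge\sigma$. The epoch ends at the first $\sigma'>\sigma$ with $\sigma'=|Y|$ or $b_{\sigma'}\notin[0,2z/W]$. If $\sigma'<|Y|$, the next epoch starts at $\sigma'$. Set $\alpha_\sigma=z$ and $\alpha_t=b_t$ for $\sigma<t<\sigma'$. These numbers have the required property.

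All $b_t$ with $t<\sigma'$ lie in $[0,2z/W]$. Hence
\[
\sum_{t=\sigma}^{\sigma'-1}Z_t\ \ge\sum_{\sigma<t<\sigma'}b_t\min\{W,\sigma'-t\}\ \ge\ W\sum_{\sigma<t<\sigma'}b_t-\frac{2z}W\cdot\frac{LW}2 .
\]
So the $\alpha_t$ of the epoch sum to at most $\frac1W\sum_{t=\sigma}^{\sigma'-1}Z_t+2z$. As $\E\sum_{t<|Y|}Z_t=\E_\Pi|Y|$, we obtain
\begin{equation}\label{eq-epochs}
C^*_{1,L}(\Pi)\le\frac{\E_\Pi|Y|}W+2\,\E\sum_{\text{epochs}}Z_\sigma .
\end{equation}

To bound the last sum, let $\xi_t\in\mathbb R^W$ list the numbers $b_j-z/W$ for $t-L\le j\le t$, indexed by $j$ modulo $W$. Then $\xi_\sigma=0$, and the step from $t$ to $t+1$ adds $\Delta=Z_{t+1}-Z_t$ to one predetermined coordinate. The function
\[
\Phi(\xi)=\sqrt{z^2+\|\xi\|_2^2}-z
\]
is $1$-Lipschitz and its Hessian is at most $1/z$. So the step increases $\Phi$ by a linear term of conditional mean zero, plus at most $\min\{\Delta^2/(2z),2|\Delta|\}$.

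Write $\Delta=Z_t(\tau-1)$, where $\tau$ is the ratio $\pi/p$ of the new token. We have $Z_t\le2z$ for $\sigma\le t<\sigma'$, so this remainder is at most
\[
Z_t\min\{(\tau-1)^2,2|\tau-1|\}\ \le\ 8Z_t(\sqrt\tau-1)^2 .
\]
For the inequality, use $(\sqrt\tau+1)^2\le8$ when $\tau\le3$, and $2(\sqrt\tau+1)\le8(\sqrt\tau-1)$ when $\tau\ge3$. The conditional mean of $(\sqrt\tau-1)^2$ is $2\delta_2$. Summing over all $t<|Y|$ gives
\begin{equation}\label{eq-potential}
\E\sum_{\text{epochs}}\Phi(\xi_{\sigma'})\le16\,\Dis_2(\Pi).
\end{equation}

Consider an epoch that is followed by another, and write $\|\xi_{\sigma'}\|_2=xz$. Then $x>1/W$. All coordinates but one are at most $z/W$, so $Z_{\sigma'}\le(2+x)z$. Also
\[
\Phi(\xi_{\sigma'})=\frac{zx^2}{1+\sqrt{1+x^2}}\ge\frac{zx^2}{2+x}.
\]
Thus $Z_{\sigma'}\le(1+2/x)^2\Phi(\xi_{\sigma'})\le(2L+3)^2\Phi(\xi_{\sigma'})$. The first epoch has $Z_\sigma=1$. Combining this with \eqref{eq-epochs} and \eqref{eq-potential} proves (I).

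\paragraph{Part (II).} A call appends at most $L+1$ tokens. By Lemma \ref{lem-memoryless} applied to the strings $ux$, it appends more than one with probability at most $\sum_x\min\{\pi(x),p(x)\}=1-\TV(\pi\|p)$. Its expected yield is therefore at most $L+1-L\,\TV(\pi\|p)$. Sum over calls.

\paragraph{Part (III).} The bound $15/9$ follows from (II), as $\TV(q\|p)=1/3$. For pooled verification, let $\theta=a(v)/Q(v)$ along a response drawn from $Q$. The cost is the expected sum of its first $N$ values. By \eqref{eq-theta}, $\theta$ starts at $1$. It moves to $[1-2\theta]_+$ with probability $1/3$, and to $1-\theta/2$ with probability $2/3$.

After $k$ consecutive moves of the second kind, $\theta=\frac23+\frac13(-\frac12)^k\ge\frac12$. The first move of the other kind thus leads to $0$, after which the chain returns to $1$. Such a cycle has expected length $3+1=4$ and expected sum
\[
\sum_{k\ge0}\Big(\frac23\Big)^k\Big(\frac23+\frac13\Big(-\frac12\Big)^k\Big)=2+\frac14 .
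\]
By the renewal-reward theorem, the cost per token tends to $9/16$. \qed

\subsection{Proof of Theorem \ref{thm-multi}}\label{app-multi}

The lower bounds rest on the following lemma.

\begin{lemma}\label{lem-score}
Let $\varepsilon\ge0$. Suppose real numbers $g(v,x)\le\varepsilon$ satisfy $\sum_xp(x|v)e^{g(v,x)}\le1$ for all $v\in\T$. Put $G(y)=\sum_{vx\preceq y}g(v,x)$. Every verified decoder of cost $C$ satisfies $\E\,G(Y)\le(H_K+\varepsilon)C$.
\end{lemma}
\begin{proof}
For the $i$-th call, let $\Gamma_i\ge0$ be the largest sum of $g$ over an initial segment, possibly empty, of one of its drafts. Along a draft, the exponential of the running sum is a nonnegative supermartingale started at $1$. By the maximal inequality, the sum ever exceeds $t$ with probability at most $e^{-t}$. The drafts are independent, so
\[
\E[\Gamma_i\mid\text{past}]\le\int_0^\infty\big(1-(1-e^{-t})^K\big)\,dt=H_K .
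\]

Now split $Y$ backwards. Put $u_0=Y$. Given $u_j\ne\emptyset$, choose a call that scored $u_j$ minus its last token, and let $u_{j+1}\prec u_j$ be the start of that call. The chosen calls are distinct, because their starts have decreasing lengths. The tokens from $u_{j+1}$ to $u_j$ form an initial segment of a draft of the chosen call, followed by one token. Hence $G(Y)\le\sum_i(\Gamma_i+\varepsilon)$, where the sum may be extended to all calls because its terms are nonnegative. Sum over calls.
\end{proof}

The upper bounds rest on a description of one call.

\begin{lemma}\label{lem-level}
Given the past, a call of raced verification at $u$ has the following law. Draw $U$ as the minimum of $K$ independent uniforms on $(0,1)$. Independently, continue $u$ according to $\Pi$. Stop at the first string with $Z>1/U$ if there is one within $L$ tokens; the call is then corrected. Otherwise the call is full, and stops after $L+1$ tokens or on reaching $\Y$.
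\end{lemma}
\begin{proof}
Consider one draft. Given that it visits $v$, some coin at or after $v$ succeeds with probability $w(v)$. This is the definition at the end of the draft. Elsewhere, by backward induction, a later coin succeeds with probability
\[
\sum_xp(x|v)w(vx)=\sum_x\min\{p(x|v),w(v)\pi(x|v)\}=w(v)-r(v).
\]
The last success is then at $v$ with probability $r(v)$, for a total of $w(v)$.

So the full result $v$ has probability $P(v|u)w(v)=\Pi(v|u)/M(v)$. The corrected result $vx$ has probability
\[
P(v|u)\,r(v,x)=\Pi(vx|u)\Big[\frac1{M(v)}-\frac1{Z(vx)}\Big]_+=\Pi(vx|u)\Big(\frac1{M(v)}-\frac1{M(vx)}\Big).
\]
In both cases, the joint density of the result and its ticket $U'$ is $\Pi(\text{result}|u)$ on the ticket's interval.

The same density arises if we draw $U'$ uniformly and run an independent continuation from $\Pi$, stopping when $Z>1/U'$ (corrected) or else where a draft would end (full). The $K$ pairs of result and ticket are independent, and the winner is selected from the tickets alone. Given all tickets, the winner therefore has this same conditional law, with $U'=U$. Step 3 supplies the last token of a full call.
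\end{proof}

Each call thus appends a continuation from $\Pi$ stopped at a randomized stopping time. So the decoder is memoryless and has output law $\Pi$. It is verified by construction.

Let $F$ be the event that a call is full, and $u^+$ the text after it. A full call appends $L+1$ tokens unless it is the last call. The expected number of full calls is therefore at most $B$. We also use the standard formulas
\[
\E\log(1/U)=H_K,\qquad \E\,U^t=\prod_{j=1}^K\frac1{1+t/j}\le\frac1{1+tH_K}\quad(t\ge0).
\]

\paragraph{Part (I).} A call scores at most $L+1$ prefixes of $Y$, so $C^*_{K,L}(\Pi)\ge B$. Next take $g=m(1-(p/\pi)^{1/m})$, which satisfies $g\le m$ and $g\le\log(\pi/p)$. Lemma \ref{lem-score} gives $m\Dis_m(\Pi)\le(H_K+m)C\le2mC$.

For the upper bound, follow $X=Z^{-1/m}$ along the continuation in Lemma \ref{lem-level}, and let $\phi(X)=[1-X]_+^2$. A step from $v$ multiplies $X$ by $\rho=(p/\pi)^{1/m}$. Here $\E\rho=1-\delta_m(v)$, and $\E\rho^2\le1$ by Jensen's inequality, since $m\ge2$. If $X\le1$, then
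\[
\E\,\phi(X\rho)\le\E(1-X\rho)^2\le(1-X)^2+2X\delta_m(v)\le\phi(X)+2\delta_m(v).
\]
If $X>1$, then $\E\,\phi(X\rho)\le\E\,\phi(\rho)\le2\delta_m(v)$. As $\phi(X)$ starts at zero, optional stopping gives
\[
\E\,\phi(X(u^+))\le2\,\E\sum_{u\preceq v\prec u^+}\delta_m(v).
\]
Outside $F$ we have $X(u^+)<U^{1/m}$. So in all cases $\phi(X(u^+))\ge(1-U^{1/m})^2-\mathbf 1_F$. Since $H_K/m\ge1/2$, we have $\E\,U^{1/m}\le2/3$, and hence $\E(1-U^{1/m})^2\ge1/9$. Summing over calls gives $\race(\Pi)/9\le B+2\Dis_m(\Pi)$.

\paragraph{Part (II).} The lower bound is Lemma \ref{lem-score} with $g=\log(\pi/p)$.

For the upper bound, let $V=\log(1/U)-\log Z(u^+)$, which is negative outside $F$. Given $U$, the process $Z^{-1/2}$ is a supermartingale started at $1$. Therefore
\[
\E\,e^{V/2}\le\E\,U^{-1/2}\le\int_0^\infty\min\{1,K/t^2\}\,dt=2\sqrt K .
\]
Put $\ell=\log(3K/\eta^2)>0$. The inequality $t\le e^{t-1}$ gives $V\le\ell+2e^{(V-\ell)/2-1}$, so
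\[
\E V\le\E[V\mathbf 1_F]\le\ell\Pr[F]+\frac{4\eta}{e\sqrt3}\le\ell\Pr[F]+\eta .
\]
Equivalently, $H_K-\eta\le\E\log Z(u^+)+\ell\Pr[F]$. Over all calls, the terms $\log Z(u^+)$ add up to $\log(\Pi(Y)/P(Y))$. Summing over calls gives $(H_K-\eta)\race(\Pi)\le\KL(\Pi\|P)+\ell B$.

\paragraph{Part (III).} Let $v\in\T$ with $u\in\Win(v)$. By Lemma \ref{lem-level}, $v\prec u^+$ exactly when the continuation passes through $v$ and $U\le1/M(v)$. Thus
\begin{equation}\label{eq-race-acc}
\Pr[v\prec u^+]=\Pi(v|u)\Big(1-\big(1-1/M(v)\big)^K\Big).
\end{equation}
For $t\in[0,1]$ we have $1-(1-t)^K\ge1-e^{-Kt}\ge(1-1/e)\min\{1,Kt\}$. Compare with Lemma \ref{lem-memoryless} and sum over $v$. \qed

\subsection{Proof of Theorem \ref{thm-boost} and Corollary \ref{cor-rate}}\label{app-boost}

Lemma \ref{lem-score} with $g=\log(\pi_\lambda/p)$ gives $\E_\Pi\log(\Pi_\lambda/P)\le(H_K+\varepsilon_\lambda)C$. Also
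\[
\E_\Pi\log(\Pi_\lambda/Q)=\KL(\Pi\|Q)-\KL(\Pi\|\Pi_\lambda).
\]
Taking the expectation of \eqref{eq-J} under $\Pi$ proves \eqref{eq-boost-lower}. Under $\Pi_\lambda$, that expectation is $(1-\lambda)\KL(\Pi_\lambda\|P)+\lambda\KL(\Pi_\lambda\|Q)$. So \eqref{eq-boost-upper} follows from Theorem \ref{thm-multi}(II).

For the corollary, $\lambda$ exists by continuity, and $R(D)>0$ because $p\ne q$ and $\lambda>0$. If $\lambda=1$, then $D=0$ and $\Pi=Q$, and the bound on $N/C$ is Theorem \ref{thm-multi}(II). If $\lambda<1$, then $J_\lambda$ is the constant $N((1-\lambda)R(D)+\lambda D)$. Inserting $\KL(\Pi\|Q)\le ND$ into \eqref{eq-boost-lower} gives $(H_K+\varepsilon_\lambda)C\ge NR(D)$.

The ensemble meets the budget, and Theorem \ref{thm-multi}(II) gives
\[
\liminf_{N\to\infty}\frac N{\race(\Pi_\lambda)}\ \ge\ \frac{H_K-\eta}{R(D)+\log(3K/\eta^2)/(L+1)} .
\]
Let $L\to\infty$ and then $\eta\to0$ to get the stated lower limit. Taking instead $\eta=1/2$ and $L=\lceil\log^2K\rceil$ gives the asymptotics in $K$, since $\varepsilon_\lambda$ does not depend on $K$.

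The last statement is vacuous for $\lambda=1$. For $\lambda<1$ it follows from the identity
\[
(1-\lambda)\KL(\pi\|p)+\lambda\KL(\pi\|q)=(1-\lambda)R(D)+\lambda D+\KL(\pi\|\pi_\lambda),
\]
which holds for every row $\pi$ by the definition of $\pi_\lambda$. \qed

\end{document}
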